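# Optimal Complexity of Strongly Monotone Variational Inequality Problems under a Generalized Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-gap function of Yamashita, Taji and Fukushima allows the distance to be adapted to the variational inequality problem (VIP) at hand. We determine the worst-case cost of solving VIP when this distance is a squared norm in which the mapping is strongly monotone and Lipschitz continuous, with condition number $\kappa$. In a Euclidean norm, relative error $\varepsilon$ costs $O(\kappa\log(1/\varepsilon))$ evaluations. We prove that, over all norms and dimensions, the optimal order is $\kappa^2\log(1/\varepsilon)$, for $\kappa\ge100$ and $\varepsilon\le10^{-3}$. The lower bound holds for deterministic matrix-vector methods on affine problems of polynomial dimension. In very large dimension it also holds for randomized methods that use derivatives of all orders. In the mixed norm $\ell_4(\ell_2)$, methods with feasible queries need order $\kappa^2/\log^2\kappa$ evaluations to reach a constant accuracy. We also complete the answer to a question of the three authors. In dimension at least two, their function yields a global error bound for every continuously differentiable strongly monotone mapping if and only if the feasible set is compact or the whole space.

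**Key words:** Variational inequality problems, D-gap function, generalized distance, oracle complexity, global error bound.

## 1. Introduction

Let $S\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$. A point $x^*\in S$ solves the variational inequality problem (VIP) if

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S.$$

Fukushima [6] converted VIP into a differentiable minimization problem through the regularized gap function. Wu et al. [17] replaced its quadratic term by a generalized distance $\phi$, which gives

$$f_\alpha(x)=\max_{y\in S}\{\langle F(x),x-y\rangle-\alpha\phi(x,y)\}.$$

Extending work of Peng [14], Yamashita, Taji and Fukushima [18] showed that the D-gap function

$$g_{\alpha\beta}=f_\alpha-f_\beta,\qquad 0<\alpha<\beta,\tag{1}$$

is an unconstrained merit function. For strongly monotone and Lipschitz continuous $F$, they obtained a global error bound and a convergent descent method.

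A general $\phi$ can be fitted to the problem. Suppose that we have found a norm, and hence a distance $\phi(x,y)=\frac12\|x-y\|^2$, in which $F$ has condition number $\kappa$. How many evaluations of $F$ are then needed to minimize $g_{\alpha\beta}$, or to solve VIP by any other means?

For a Euclidean norm the order is $\kappa\log(1/\varepsilon)$. The extragradient method [10] attains it, and lower bounds are given in [19]. Thus the factor $\kappa^2$ of the basic projection method is avoidable there. For other norms, restarting the prox-method [13, 15] gives the Euclidean bound multiplied by a geometric constant, which can itself be of order $\kappa$. We know of no lower bound that justifies this extra factor. The non-Euclidean lower bounds of Guzmán and Nemirovski [7] concern convex minimization without strong convexity. Moreover, recent work [3, 11] improves on mirror-type rates in some geometries, so their optimality cannot be assumed.

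We show that the extra factor is necessary. Let $\nu$ be the squared Banach–Mazur distance from the norm to a Euclidean norm. The existence of $F$ forces $\nu\le\kappa$. The optimal worst-case coefficients of $\log(1/\varepsilon)$ are as follows, up to absolute constants.

| | Euclidean norms | Given $\nu\le\kappa$ | All norms |
|---|---|---|---|
| General $F$ | $\kappa$ | $\kappa\nu$ | $\kappa^2$ |
| Gradient $F$ | $\sqrt\kappa$ | $\sqrt{\kappa\nu}$ | $\kappa$ |

Here $\kappa\ge100$, and the worst case ranges over norms and dimensions as well as problems. The first row (Theorem 4.1) holds for $\varepsilon\le10^{-3}$, for deterministic and randomized methods with arbitrary local information. It therefore covers every reformulation computed from values and derivatives of $F$. The second row (Theorem 4.2) is proved for deterministic first-order methods and $\varepsilon\le\kappa^{-2}$. The upper bounds use standard arguments, and our contribution is the lower bounds.

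The usual device of regularizing a hard monotone problem cannot prove the first row. If $F$ is a monotone mapping plus the gradient of a known quadratic that supplies the strong monotonicity, then $F$ has condition number at most $\kappa$ in the norm of that quadratic. Our mappings instead hide both their weak and their strong directions along a path in a tree. The chain matrices and the resisting oracle follow Nemirovski [12], and the norm is in the spirit of James' tree space [9].

Section 2 gives the upper bound, and Sections 3 and 4 prove the matching lower bounds. Section 5 shows that, for methods with feasible queries, the exponent 2 already occurs in $\ell_4(\ell_2)$. Section 6 treats the closing question of [18] on error bounds without Lipschitz continuity. Huang and Ng [8] answered it negatively by an example, and we determine all sets $S$ for which the answer is positive.

## 2. Generalized distance and an upper bound

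We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|$ for a general norm, and $\|\cdot\|_*$ for its dual. The *distortion* of $\|\cdot\|$ is the least $\nu$ for which some inner-product norm $|\cdot|_H$ satisfies

$$\|x\|\le|x|_H\le\sqrt\nu\,\|x\|\quad\text{for all }x.\tag{2}$$

We say that $F$ has *condition number at most* $\kappa$ if there are $\mu,L>0$ with $L/\mu\le\kappa$ such that, for all $x,y$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|_*\le L\|x-y\|.\tag{3}$$

A *method* knows the norm, $S$, $\mu$, $L$ and a starting point $x^0$. It queries $F$ at adaptively chosen points and returns a point $\bar x$. All other computation is free. Its *relative error* is $\|\bar x-x^*\|/\|x^0-x^*\|$. An oracle is *local* if it gives the same answer at $x$ for any two mappings that agree near $x$. For example, it may return all derivatives of $F$ at $x$.

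**Lemma 2.1** *If some mapping satisfies (3) on $R^n$, then the distortion is at most $L/\mu$.*

**Proof.** By Rademacher's theorem, $F$ has a Jacobian $J$ at some point. Take $|h|_H^2=\langle Jh,h\rangle/\mu$. □

**Proposition 2.1** *Suppose that (2) and (3) hold with $L/\mu\le\kappa$. Then a deterministic method reaches relative error $\varepsilon\in(0,1)$ with at most $2\lceil2\kappa\nu\rceil\lceil\log_2(1/\varepsilon)\rceil$ values of $F$.*

**Proof.** Consider the extragradient steps

$$y^k=\arg\min_{y\in S}\Big\{\langle F(z^k),y\rangle+\frac L2|y-z^k|_H^2\Big\},\qquad z^{k+1}=\arg\min_{z\in S}\Big\{\langle F(y^k),z\rangle+\frac L2|z-z^k|_H^2\Big\}.$$

Test the first optimality condition at $z^{k+1}$ and the second at $x^*$. Add them and use

$$\langle F(y^k)-F(z^k),y^k-z^{k+1}\rangle\le\frac L2\big(|y^k-z^k|_H^2+|y^k-z^{k+1}|_H^2\big).$$

Together with strong monotonicity, this gives

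$$\mu\|y^k-x^*\|^2\le\langle F(y^k),y^k-x^*\rangle\le\frac L2\big(|z^k-x^*|_H^2-|z^{k+1}-x^*|_H^2\big).$$

The average $\bar y$ of $y^0,\dots,y^{j-1}$ therefore satisfies $\|\bar y-x^*\|^2\le\kappa\nu\|z^0-x^*\|^2/(2j)$. Taking $j=\lceil2\kappa\nu\rceil$ halves the error, and we restart from $\bar y$. □

The next lemma relates the error to the D-gap function.

**Lemma 2.2** *Suppose that (3) holds with $L/\mu\le\kappa$. Let $\phi(x,y)=\frac12\|x-y\|^2$, $\alpha=L$ and $\beta=2L$. Then*

$$\frac{L}{32\kappa^2}\|x-x^*\|^2\le g_{\alpha\beta}(x)\le\frac{5L}2\|x-x^*\|^2\quad\text{for all }x\in R^n.$$

**Proof.** Put $e=\|x-x^*\|$. For $y\in S$ we have $\langle F(x),x^*-y\rangle\le Le(e+\|x-y\|)$. Hence $f_\alpha(x)\le\langle F(x),x-x^*\rangle+\frac32Le^2$. The choice $y=x^*$ gives $f_\beta(x)\ge\langle F(x),x-x^*\rangle-Le^2$, and the upper bound follows.

Now let $y$ attain $f_\beta(x)$ and put $r=\|x-y\|$. Inserting $y$ in $f_\alpha$ gives $g_{\alpha\beta}(x)\ge Lr^2/2$. Optimality of $y$ gives $\langle F(x),y-x^*\rangle\le2Lr\|y-x^*\|$. Thus

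$$\mu\|y-x^*\|^2\le\langle F(y),y-x^*\rangle\le3Lr\|y-x^*\|,$$

so that $e\le4\kappa r$. □

## 3. Construction of the norm

Fix $\nu\ge1$, $a\ge2\nu$ and a number $N$ of queries. Put

$$m=a\nu\ge2,\qquad T=N+1+\lceil m\rceil.$$

On $R^T$, let $P_k$ be the projection onto the first $k$ coordinates. Let $(Dp)_t=p_t-p_{t-1}$, with $p_0=0$. Define

$$C=\nu^{-1}I+aD,\qquad E=\{p:\langle Cp,p\rangle\le1\}.$$

Summation by parts gives

$$\langle Cp,p\rangle=\frac1\nu|p|^2+\frac a2\big(|Dp|^2+p_T^2\big).\tag{4}$$

Consider a rooted tree with levels $1,\dots,T$, in which every node of level less than $T$ has $B$ children. Attach a unit vector of $R^n$ to each node so that the following conditions hold.

**T.1** The vectors along every path from the root are orthonormal.

**T.2** The inner product of the vectors at two distinct nodes is at most $1/(4T\sqrt\nu)$ in absolute value.

For a path $\pi$ from the root to a leaf, let $U_\pi$ be the $n\times T$ matrix of its vectors. If $\pi$ and $\sigma$ share exactly $j$ nodes, then

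$$|U_\pi^\top U_\sigma-P_j|\le\frac1{4\sqrt\nu}.\tag{5}$$

Let $\|\cdot\|$ be the norm whose unit ball is

$$\operatorname{conv}\Big(\{x:|x|\le1\}\cup\bigcup_\pi U_\pi E\Big).\tag{6}$$

By (4), we have $\|x\|\le|x|\le\sqrt\nu\|x\|$. So the distortion is at most $\nu$.

By (5), a vector of $U_\sigma E$, read along another path, is close to a truncated element of $E$. The following lemma shows that the jump caused by truncation is harmless.

**Lemma 3.1** *Let $p=P_je+r$ and $p'=P_{j'}e'+r'$, where $e,e'\in E$, $1\le j,j'\le T$ and $|r|,|r'|\le1$. Then $|\langle Dp,p'\rangle|\le7$.*

**Proof.** By (4) and $a\ge2\nu$, we have $|e|\le\sqrt\nu$ and $|De|\le1/\sqrt\nu$. Moreover,

$$e_t^2=\sum_{i\le t}(e_i-e_{i-1})(e_i+e_{i-1})\le2|De||e|\le\nu|De|^2+\frac1\nu|e|^2\le1.$$

Put $s=P_je$ and $s'=P_{j'}e'$. The vector $Ds$ equals $P_jDe$, except for an entry $-e_j$ in position $j+1$ when $j<T$. Hence

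$$|Ds|\le\sqrt2,\qquad|\langle Ds,s'\rangle|\le|De||e'|+1\le2.$$

In the same way $|D^\top s'|\le\sqrt2$. Since $|D|\le2$, expanding the product gives $|\langle Dp,p'\rangle|\le2+2\sqrt2+2<7$. □

Call a matrix $W=(w_1,\dots,w_T)$ *admissible* if its columns are orthonormal, $w_1$ is the root vector, and $|W-U_\pi|\le1/(2\sqrt\nu)$ for some $\pi$. For such $W$, set

$$A_k=I+WP_k(C-I)P_kW^\top,\qquad1\le k\le T.$$

All these matrices are well conditioned in the single norm (6).

**Proposition 3.1** *For every admissible $W$, every $k$ and every $h\in R^n$,*

$$\langle A_kh,h\rangle\ge\frac3{10}\|h\|^2,\qquad\|A_kh\|_*\le8a\|h\|.$$

**Proof.** Write $h=Wp+h_0$ with $p=P_kW^\top h$, and decompose $h'$ likewise. Then $|h|^2=|p|^2+|h_0|^2$ and

$$\langle A_kh,h'\rangle=\langle h_0,h_0'\rangle+\nu^{-1}\langle p,p'\rangle+a\langle Dp,p'\rangle.\tag{7}$$

By (4) and (6),

$$\|h\|\le\|U_\pi p\|+|(W-U_\pi)p|+|h_0|\le\frac32\langle Cp,p\rangle^{1/2}+|h_0|.$$

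The Cauchy–Schwarz inequality gives $\|h\|^2\le\frac{13}4\langle A_kh,h\rangle$, which proves the first assertion.

For the second, it suffices to bound (7) when $h$ and $h'$ belong to the generating set in (6). If $|h|\le1$, then $|p|\le1$. If $h=U_\sigma e$ with $e\in E$, then (5) and admissibility give $p=P_kP_je+r$ with $|r|\le3/4$. In both cases Lemma 3.1 applies, so the last term in (7) is at most $7a$ in absolute value. The first two terms contribute at most $|h||h'|\le\nu\le a$. □

Put $q=m/(m+1)$, $p_t^*=q^{t-1}$ and $b=(a+\nu^{-1})w_1$. All entries of $Cp^*$ except the first vanish, and so

$$x^*=Wp^*\quad\text{satisfies}\quad A_Tx^*=b.\tag{8}$$

**Lemma 3.2** *Suppose that $|\langle w_t,x\rangle|\le p_T^*/2$ for all $t>N+1$, or that $|x|>2\sqrt T$. Then*

$$\|x-x^*\|\ge\frac1{25}e^{-N/m}\|x^*\|.\tag{9}$$

**Proof.** We have $q\ge e^{-1/m}$. In the first case,

$$|x-x^*|^2\ge\frac14\sum_{t=N+2}^Tq^{2(t-1)}\ge\frac m4e^{-2(N+1)/m-2}\ge\frac m4e^{-2N/m-3}.$$

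In the second case $|x-x^*|^2\ge T\ge m$, so the same bound holds. Therefore $\|x-x^*\|^2\ge\frac a4e^{-2N/m-3}$. Proposition 3.1 gives $\|x^*\|^2\le\frac{10}3\langle b,x^*\rangle\le5a$. Since $20e^3<625$, we obtain (9). □

## 4. Lower bounds

Throughout this section the hard problems have $S=R^n$ and $x^0=0$. We begin with affine mappings. Products with the transpose are allowed, since they are needed for the gradient of $g_{\alpha\beta}$.

**Proposition 4.1** *There is a norm (6) in dimension $n=O(\nu^2T^5\log(\nu T))$ with the following property. Consider a deterministic method that knows $b$ and makes $N$ queries, each returning $A_Tx$ and $A_T^\top x$. Then, for some admissible $W$, its output on $F(x)=A_Tx-b$ satisfies (9).*

**Proof.** Let $B=\lceil64\nu T^2\rceil$ and $n=T+\lceil4TB^2\ln B\rceil$. Choose the node vectors successively, level by level, each uniformly on the unit sphere orthogonal to its ancestors.

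A uniform unit vector in dimension $d$ has inner product exceeding $\delta$ in absolute value with a fixed vector of length at most one with probability at most $2e^{-d\delta^2/2}$ [1, Lemma 2.2]. There are fewer than $B^{2T}/2$ pairs of nodes. Hence some choice makes all inner products between distinct nodes at most $1/B$ in absolute value. Fix this choice. It satisfies T.1 and T.2.

Let $x^1,\dots,x^N$ be the queries and $x^{N+1}$ the output. We construct $\pi$ and $W$ while the method runs, starting from the root. For $t\ge2$, let $Q$ be the orthogonal projection onto

$$\operatorname{span}\big(\{w_i:i<t\}\cup\{x^i:1\le i\le\min(t-1,N+1)\}\big).$$

Its rank is at most $2T$. The Gram matrix of the $B$ children of the current node has norm at most 2. Thus the sum of $|Qu|^2$ over their vectors $u$ is at most $4T$. Extend $\pi$ by a child with $|Qu|^2\le4T/B$, and put

$$w_t=\frac{u-Qu}{|u-Qu|}.$$

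Then $|w_t-u|\le2|Qu|$. Consequently $|W-U_\pi|^2\le16T^2/B\le1/(4\nu)$, and $W$ is admissible.

By construction, $W^\top x^k$ is supported on its first $k$ coordinates. Since $C$ is bidiagonal, $A_Tx^k$ and $A_T^\top x^k$ are determined by $x^k$ and $w_1,\dots,w_{k+1}$. We can therefore answer the $k$th query as soon as $w_{k+1}$ is chosen. Finally, $x^{N+1}$ is orthogonal to $w_t$ for $t>N+1$, and Lemma 3.2 applies. □

A random query, or one full Jacobian, may reveal much more about this affine mapping. We therefore make $F$ insensitive to small coordinates, a device used for convex problems in [16]. The following standard argument will be applied twice.

Let $w_1,\dots,w_T$ be random vectors with finitely many values, and let $F$ be determined by them. Fix a mapping $z$ and a number $\eta>0$. Call $x$ *$k$-blind* if $|\langle w_t,z(x)\rangle|<\eta$ for all $t>k$.

**Lemma 4.1** *Suppose that the following conditions hold.*

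(a) *For $1\le k\le N$, some mapping $F_k$ determined by $w_1,\dots,w_{k+1}$ agrees with $F$ near every $k$-blind point.*

(b) *For $1\le k\le N+1$, conditionally on $w_1,\dots,w_k$, each permitted query or output point is $k$-blind with probability at least $1-1/(10T)$.*

*Then the output of any randomized method with $N$ queries to a local oracle is $(N+1)$-blind with probability at least $9/10$.*

**Proof.** Fix the random seed. Run the method, answering its $k$th query from $F_k$. Its $k$th point then depends only on $w_1,\dots,w_k$. By (b), with probability at least $9/10$, the $k$th point is $k$-blind for every $k\le N+1$. On this event, (a) shows that the run coincides with the run on $F$. □

**Proposition 4.2** *There are a norm (6) and a finite family of $C^\infty$ mappings satisfying (3) with $\mu=1/4$ and $L=10a$, with the following property. For every randomized method with $N$ queries to a local oracle, there is a member of the family on which the output satisfies (9) with probability at least $9/10$.*

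**Proof.** Put

$$\tau=\frac1{120a\nu\sqrt T},\qquad\eta'=\frac{p_T^*}{6\sqrt T},\qquad\eta=\eta'e^{-2/\tau},\qquad B=\Big\lceil\frac{10T^2}{\eta^2}\Big\rceil.$$

Attach distinct coordinate vectors to all nodes, and let $W=U_\pi$. Choose an odd $C^\infty$ function $\chi$ with

$$\chi=0\text{ on }[-\eta,\eta],\qquad0\le\chi'\le1,\qquad|\chi(s)-s|\le2\eta.\tag{10}$$

Since $\ln(\eta'/\eta)=2/\tau$, there is a nondecreasing $C^\infty$ function $\gamma$ with $\gamma=0$ on $[0,\eta]$, $\gamma=1$ on $[\eta',\infty)$ and $s\gamma'(s)\le\tau$.

Let $\omega(x)=\sqrt{1+|x|^2}$, $z(x)=x/\omega(x)$ and $z_t=\langle w_t,z(x)\rangle$. For $2\le t\le T$, define

$$\rho_t(x)=\Big(\sum_{i=t-1}^T\chi(z_i)^2\Big)^{1/2},\qquad\gamma_t(x)=\gamma(\rho_t(x)).$$

Set $\gamma_1=1$ and $\gamma_{T+1}=0$. These functions $\gamma_t$ are smooth and nonincreasing in $t$. With $\ell_t(x)=((C-I)W^\top x)_t$, define

$$F_\pi(x)=x-b+\sum_{t=1}^T\gamma_t(x)\ell_t(x)w_t.$$

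First we verify (3). Since $C$ is lower triangular, $A_kx=x+\sum_{t\le k}\ell_t(x)w_t$. The Jacobian of $F_\pi$ is therefore

$$\sum_{k=1}^T(\gamma_k-\gamma_{k+1})A_k+\sum_{t=2}^T\ell_t(x)\,w_t\nabla\gamma_t(x)^\top.\tag{11}$$

The first sum is a convex combination of the matrices in Proposition 3.1. Where $\nabla\gamma_t\ne0$, we have $\rho_t\ge\eta$. Then $|z_{t-1}|,|z_t|\le3\rho_t$ by (10), and so $|\ell_t|\le6a\rho_t\omega$. The Jacobian of $z$ has norm at most $1/\omega$, whence $|\nabla\gamma_t|\le\tau/(\rho_t\omega)$.

It follows that the second sum in (11) has Euclidean operator norm at most $6a\tau\sqrt T=1/(20\nu)$. Its bilinear form is thus bounded by $\|h\|\|h'\|/20$. Integrating (11) along segments proves (3) with the stated constants.

At the point $x^*$ of (8) we have $\omega\le2\sqrt T$. Hence $z_T\ge3\eta'$ and $\chi(z_T)\ge\eta'$. All of $\gamma_1,\dots,\gamma_T$ equal one there, so $F_\pi(x^*)=0$.

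Now choose $\pi$ uniformly. Near a $k$-blind point, $\chi(z_i)=0$ for $i>k$, and $\gamma_t=0$ for $t>k+1$. Deleting these terms defines $F_k$ as required in Lemma 4.1(a). For $t>k$, the vector $w_t$ is conditionally uniform among $B$ orthonormal vectors. Since $|z(x)|\le1$, the probability that $|z_t|\ge\eta$ is at most $1/(B\eta^2)\le1/(10T^2)$. This gives (b).

Let $x$ be an $(N+1)$-blind output. Either $|x|>2\sqrt T$, or $|\langle w_t,x\rangle|\le3\sqrt T\eta'=p_T^*/2$ for all $t>N+1$. Lemma 3.2 gives (9) in both cases. Averaging over $\pi$ yields the required member. □

We can now state the main result.

**Theorem 4.1** *Let $\kappa\ge100$, $1\le\nu\le\kappa$ and $0<\varepsilon\le10^{-3}$. Consider VIP with condition number at most $\kappa$ in a norm of distortion at most $\nu$.*

(a) *In every such norm, $7\kappa\nu\ln(1/\varepsilon)$ values of $F$ suffice to reach relative error $\varepsilon$.*

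(b) *There is such a norm in which every randomized method with at most $10^{-4}\kappa\nu\ln(1/\varepsilon)$ local queries fails, with probability at least $9/10$, on some $C^\infty$ mapping.*

(c) *For deterministic methods using products with a matrix and its transpose, the bound in (b) holds for affine mappings, in dimension polynomial in $\kappa$ and $\ln(1/\varepsilon)$.*

*In particular, the worst-case complexity over all norms and dimensions is of exact order $\kappa^2\ln(1/\varepsilon)$.*

**Proof.** Part (a) follows from Proposition 2.1. For (b) and (c), apply Section 3 with

$$a=\kappa/50\quad\text{and with }\nu\text{ replaced by }\min\{\nu,\kappa/100\}.\tag{12}$$

The mappings in Propositions 4.1 and 4.2 have condition number at most $40a<\kappa$, and $m\ge\kappa\nu/5000$. For $N=\lfloor10^{-4}\kappa\nu\ln(1/\varepsilon)\rfloor$, inequality (9) gives relative error at least $\sqrt\varepsilon/25>\varepsilon$. The last assertion follows from Lemma 2.1 and the case $\nu=\kappa$. □

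The lower bounds persist for the smooth distances required in [18]. Indeed, replace $\|\cdot\|^2$ by $(1-s)\|\cdot\|^2+s|\cdot|^2$, and then do the same to the resulting dual norm. The new squared norm is strongly convex and has a Lipschitz continuous gradient, so $\frac12\|x-y\|^2$ satisfies conditions C.1–C.6 of [18]. Inequality (2) is preserved, and the norm tends to the original one as $s\to0$. The strict inequalities in the proof therefore survive for small $s$.

**Corollary 4.1** *Let $\kappa\ge100$, $1\le\nu\le\kappa$ and $0<\varepsilon\le\kappa^{-3}$, and let $g_{\alpha\beta}$ be as in Lemma 2.2. For the class in Theorem 4.1, the worst-case complexity of finding $x$ with $g_{\alpha\beta}(x)\le\varepsilon^2g_{\alpha\beta}(x^0)$ is of exact order $\kappa\nu\ln(1/\varepsilon)$.*

**Proof.** By Lemma 2.2, the relative error and $(g_{\alpha\beta}(x)/g_{\alpha\beta}(x^0))^{1/2}$ differ by a factor of at most $9\kappa$. Apply Theorem 4.1 with accuracies $\varepsilon/(9\kappa)$ and $9\kappa\varepsilon\le\sqrt\varepsilon$. □

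The same norm settles the case in which VIP is itself a minimization problem.

**Theorem 4.2** *Let $\kappa\ge100$, $1\le\nu\le\kappa$ and $0<\varepsilon\le\kappa^{-2}$. Restrict the class in Theorem 4.1 to gradients $F=\nabla f$. For deterministic methods using values of $f$ and $F$, the worst-case complexity is of exact order $\sqrt{\kappa\nu}\ln(1/\varepsilon)$.*

**Proof.** After $j$ steps, the accelerated projected gradient method in $|\cdot|_H$ satisfies $f(x^j)-f(x^*)\le2L|x^0-x^*|_H^2/j^2$ [2]. By (2) and strong convexity, $\lceil4\sqrt{\kappa\nu}\rceil$ steps halve the error. Restarting gives the upper bound.

For the lower bound, use (12) and the construction in Proposition 4.1, with the matrix $\bar A=(A_T+A_T^\top)/2$. This matrix also satisfies Proposition 3.1. Define $\theta>0$ by $\cosh\theta=1+1/m$, so that $m^{-1/2}\le\theta\le(2/m)^{1/2}\le1$. Put

$$p_t=\frac{\sinh((T+1-t)\theta)}{\sinh(T\theta)},\qquad x^*=Wp.$$

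The three-term recurrence for $\sinh$ gives $\bar Ax^*=cw_1$, where $0<c\le3a/2$ and $c$ does not depend on $W$. Take $f(x)=\frac12\langle\bar Ax,x\rangle-c\langle w_1,x\rangle$. Its values and gradients follow from the answers in Proposition 4.1.

As in Lemma 3.2, $\|x^*\|^2\le5a$. The output is orthogonal to $w_{N+2}$, and $p_{N+2}\ge(1-e^{-2})e^{-(N+1)\theta}$. Its relative error is therefore at least

$$\frac{p_{N+2}}{\sqrt{5m}}\ge\frac{e^{-N\theta}}{8\sqrt m}\ge\frac{e^{-N\theta}}\kappa.$$

For this to be at most $\varepsilon\le\kappa^{-2}$, we need $N\ge\sqrt{m/8}\,\ln(1/\varepsilon)$. □

## 5. A mixed norm

The norm (6) was designed for the proof, and the dimension in Proposition 4.2 is very large. At the cost of logarithmic factors, we now obtain a randomized lower bound in a classical norm and in polynomial dimension. For $x=(x_1,\dots,x_T)$ with $x_t\in R^d$, let

$$\|x\|=\Big(\sum_{t=1}^T|x_t|^4\Big)^{1/4},\qquad S=\{x:\|x\|\le2T^{1/4}\}.\tag{13}$$

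In this section queries and outputs lie in $S$, and (3) is required on $S$. The method of Proposition 2.1 respects this restriction when started at $x^0=0$. Throughout, $T\ge2$ and $\eta=1/(16T)$.

The hard mapping has two parts. For the first, let $K$ be the $T\times T$ matrix with $K_{ij}=c_{j-i}$ for $j>i$ and zeros elsewhere, where $c_l=l^{-1/2}-(l+1)^{-1/2}$. Its row and column sums are at most one, so $|K|\le1$.

**Lemma 5.1** *There is an absolute constant $c>0$ such that*

$$|p|^2-\sum_{i,j}K_{ij}|p_i||p_j|\ge c\|p\|_4^2\quad\text{for all }p\in R^T.$$

**Proof.** Extend $p$ by zero to the integers. Since $\sum_lc_l=1$, the left side equals

$$\frac12\sum_{l\ge1}c_l\sum_i(|p_{i+l}|-|p_i|)^2,$$

and $c_l\ge\frac12(l+1)^{-3/2}$. The fractional Sobolev inequality [5, Theorem 6.5] states that, for measurable $v$ with compact support,

$$\|v\|_{L^4(R)}^2\le\text{const}\iint\frac{|v(s)-v(t)|^2}{|s-t|^{3/2}}\,ds\,dt.$$

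Apply it to the function equal to $|p_i|$ on $[i,i+1)$. The integral of the kernel over $[i,i+1)\times[i+l,i+l+1)$ is $O(l^{-3/2})$, including $l=1$. This proves the assertion. □

For the second part, let $\lambda=2\ln(T+1)$. Let $\xi_1,\dots,\xi_T$ be independent, with density on $[1,2]$ proportional to $e^{-\lambda|\xi-3/2|}$. For $p\in R^T$, put

$$Z_0=1,\qquad Z_t=\xi_tp_t+4t\eta,\qquad M_t=\min_{0\le i\le t}Z_i,\qquad H_t(p)=-\mathbf E\,[\xi_t(M_{t-1}-M_t)].$$

Call $t\ge1$ a *record* if $Z_t<M_{t-1}$. Random perturbations are known to reduce the number of records [4]. We use multiplicative perturbations, which leave small coordinates small.

**Lemma 5.2** *The mapping $H$ is continuously differentiable and monotone. On $\{p:\|p\|_\infty\le2T^{1/4}\}$, its Lipschitz constant from $\ell_4$ to $\ell_{4/3}$ is $O(\ln T)$.*

**Proof.** For fixed $\xi$, the mapping inside the expectation is continuous and piecewise affine, with uniformly bounded slopes. For fixed $p$, the numbers $Z_0,\dots,Z_T$ are almost surely distinct. By dominated convergence, $H$ is continuously differentiable and may be differentiated under the expectation.

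Let $t_1<\dots<t_r$ be the records. For directions $h,h'$, put $y_i=\xi_{t_i}h_{t_i}$, $y_i'=\xi_{t_i}h'_{t_i}$ and $y_0=0$. Then

$$\langle H'(p)h,h'\rangle=\mathbf E\sum_{i=1}^r(y_i-y_{i-1})y_i'.$$

This is nonnegative for $h=h'$, by summation by parts. Its absolute value is at most $2\mathbf E|y||y'|\le8(\mathbf Er)^{1/2}\|h\|_4\|h'\|_4$. It remains to show that $\mathbf Er=O(\ln^2T)$.

Let $Y=\xi_t$ or $Y=-\xi_t$. Its density $\varphi$ equals $\lambda/(2T)$ at the endpoints of its support and satisfies $\varphi'\le\lambda\varphi$ almost everywhere inside. Hence $\varphi(y)\le\lambda/(2T)+\lambda\mathbf P(Y<y)$ there. Integration gives, for every real $y$,

$$\mathbf P(Y<y)\le\frac\lambda{2T}+\lambda\,\mathbf E(y-Y)_+.\tag{14}$$

Among indices with $|p_t|<\eta$, the values $Z_t$ increase with $t$, so at most one is a record. Divide the other indices into $O(\ln T)$ groups according to $s\le|p_t|<2s$, where $s=2^j\eta$.

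Fix a group. For a member $t$ other than the first, let $\tilde M_t$ be the minimum of $Z_i$ over the earlier members. By independence and (14),

$$\mathbf P(t\text{ is a record})\le\mathbf P(Z_t<\tilde M_t)\le\frac\lambda{2T}+\frac\lambda s\,\mathbf E(\tilde M_t-Z_t)_+.$$

The sum of $(\tilde M_t-Z_t)_+$ is the total decrease of the running minimum within the group. It is at most $8s$, because $|\xi_tp_t|\le4s$ and the offsets increase. Each group thus has at most $1+9\lambda$ records in expectation. □

**Theorem 5.1** *Let $N\ge1$, $T=2N+2$ and $d=\lceil10240\,T^{9/2}\rceil$, and take the norm and set (13). For every randomized method with $N$ local queries in $S$, there is a continuously differentiable $F$, with condition number $O(\sqrt T\ln T)$ on $S$, on which the relative error from $x^0=0$ exceeds $1/40$ with probability at least $9/10$. Hence, for large $\kappa$, constant accuracy in these mixed norms requires $\Omega(\kappa^2/\ln^2\kappa)$ feasible queries in the worst case.*

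**Proof.** Choose $w_t$ independently and uniformly among the coordinate vectors of block $t$. Write $W=(w_1,\dots,w_T)$ and $p=W^\top x$, so that $\|p\|_4\le\|x\|$. Let $\chi$ satisfy (10) for the present $\eta$, and apply it coordinatewise. Define

$$G(x)=x-WK\chi(p),\qquad F(x)=G(x)+41\sqrt T\,WH(p).$$

Write $h=Wv+h_0$ with $v=W^\top h$. Since $0\le\chi'\le1$, Lemma 5.1 gives

$$\langle G'(x)h,h\rangle\ge|h_0|^2+c\|v\|_4^2.$$

As $\|h\|\le|h_0|+\|v\|_4$, the mapping $G$ is strongly monotone with an absolute modulus. Its Lipschitz constant is at most $2\sqrt T$, because $|G'(x)|\le2$ and $|h|\le T^{1/4}\|h\|$. Lemma 5.2 now gives the stated condition number.

Next we locate the solution. Let $u=2\sum_tw_t\in S$. Then $G(u)=Wv$ with $0\le v_j\le2\eta+2(T-j+1)^{-1/2}$. Hence

$$\|G(u)\|_*\le2\eta T^{3/4}+2(3T^{1/3})^{3/4}\le5T^{1/4}.$$

By monotonicity, for every $x\in S$,

$$\langle G(x),x-u\rangle\ge\langle G(u),x-u\rangle\ge-20\sqrt T.\tag{15}$$

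At a record we have $\xi_tp_t<1$, and so $\xi_t(2-p_t)\ge1$. Therefore

$$\langle WH(p),x-u\rangle=\mathbf E\sum_t(M_{t-1}-M_t)\,\xi_t(2-p_t)\ge\mathbf E(1-M_T).\tag{16}$$

If some $p_t\le1/8$, then $M_T\le1/2$. In that case (15) and (16) give $\langle F(x),x-u\rangle>0$, so $x$ is not a solution. Consequently $\langle w_t,x^*\rangle>1/8$ for every $t$.

Apply Lemma 4.1 with $z(x)=x$. Near a $k$-blind point, $\chi(p_t)=0$ for $t>k$, and $Z_t>Z_{k+1}$ for $t>k+1$. Since $K$ is upper triangular, $F$ there involves only $w_1,\dots,w_{k+1}$. This is (a). A fixed $x\in S$ fails to be $k$-blind with conditional probability at most $4T^{3/2}/(d\eta^2)\le1/(10T)$. This is (b).

An $(N+1)$-blind output differs from $x^*$ by at least $1/16$ in each of $T/2$ blocks. Its error is at least $(T/2)^{1/4}/16$, which exceeds $\|x^*\|/40$. □

## 6. Global error bound without Lipschitz continuity

In [18, Theorem 4.1], $\sqrt{g_{\alpha\beta}}$ is shown to be a global error bound for every continuously differentiable strongly monotone $F$ when $S$ is compact or $S=R^n$. The distance is assumed to satisfy conditions C.1–C.4 and C.6 of that paper. These imply

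$$c_1|x-y|^2\le\phi(x,y)\le c_2|x-y|^2\tag{17}$$

for some $c_1,c_2>0$. We show that no other set has this property.

**Theorem 6.1** *Let $n\ge2$, and let $\phi$ satisfy conditions C.1–C.4 and C.6 of [18]. Then $\sqrt{g_{\alpha\beta}}$ is a global error bound for every continuously differentiable strongly monotone $F$ if and only if $S$ is compact or $S=R^n$. On every other nonempty closed convex set, it fails for the gradient of a $C^\infty$ strongly convex function.*

**Proof.** Sufficiency is the result just quoted. Let $S\ne R^n$ be unbounded. Its boundary is unbounded. Otherwise the connected exterior of a large ball would lie in $S$, and convexity would give $S=R^n$.

Take boundary points $y$ tending to infinity such that $y/|y|$ converges. Let $v$ be a unit outer normal at $y$. The limit is a recession direction of $S$, so its inner product with each $v$ is nonpositive. Also $\langle v,y\rangle\ge-|y^0|$ for any fixed $y^0\in S$. Hence $\langle v,y\rangle=o(|y|)$ along the sequence.

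Let $\vartheta$ be a convex $C^\infty$ function that vanishes on $(-\infty,-1]$ and has $\vartheta'(0)=1$. Start with $\Phi_1(x)=\frac12|x|^2$ and $x^1=0$. For $k\ge2$, put $R_k=k+\max_{j<k}|x^j|$. Choose a pair $(y^k,v^k)$ from the sequence with $|\langle v^k,y^k\rangle|+R_k\le|y^k|/(k+1)$, and set

$$x^k=y^k-(\langle v^k,y^k\rangle+R_k)v^k.$$

Then $\langle v^k,x^k\rangle=-R_k$ and $|x^k-y^k|\le|x^k|/k$. Define

$$\Phi_k(x)=\Phi_{k-1}(x)+\vartheta\big(\langle-t_kv^k-\nabla\Phi_{k-1}(x^k),\,x-x^k\rangle\big).$$

On the ball $|x|\le R_k-1$ we have $\langle v^k,x-x^k\rangle\ge1$. We may therefore take $t_k>0$ so large that the added term vanishes on this ball.

The limit $\Phi$ is a locally finite sum, so it is $C^\infty$ and strongly convex. Its gradient $F$ satisfies $F(x^k)=-t_kv^k$. Thus $y^k$ minimizes $\langle F(x^k),\cdot\rangle$ on $S$, and $f_\alpha(x^k)\le\langle F(x^k),x^k-y^k\rangle$. Inserting $y^k$ in $f_\beta$ and using (17), we obtain

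$$g_{\alpha\beta}(x^k)\le\beta\phi(x^k,y^k)\le\beta c_2|x^k|^2/k^2.$$

Since $|x^k|\ge R_k\to\infty$, the ratio $\sqrt{g_{\alpha\beta}(x^k)}/|x^k-x^*|$ tends to zero. □

## 7. Concluding remarks

We have determined the worst-case complexity of strongly monotone and Lipschitz continuous VIP when conditioning is measured in a general norm. For large $\kappa$ and small $\varepsilon$, the dependence on $\kappa$ is quadratic, and no merit function built from local information on $F$ can reduce it. The extragradient method in the best approximating Euclidean norm is optimal in this worst-case sense.

Theorem 4.1 does not give the complexity of each individual norm, which may be smaller. In addition, our randomized lower bound is exact only in very large dimension, while Theorem 5.1 loses logarithmic factors and uses nonlinear mappings. It remains open whether randomization can lower the exponent 2 for affine problems of polynomial dimension.
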